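# The Density Estimator Fails on Two Fronts up to Population Size $n^{3/4-o(1)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

A diversity mechanism that spreads a population over one front can keep it away from another. Horoba and Neumann showed that RADEMO, a simplification of SPEA2, needs time $2^{\Omega(n^c)}$ with high probability to approximate their Two Fronts function if its population size satisfies $2\le\mu=O(n^{1/3-c})$. We extend this failure to all $\mu\ge2$ up to a small constant times $(n/\ln n)^{3/4}$, and we show that the expected runtime in this range is $n^{n/(8(\mu-1))\pm O(1)}$. The exponent $3/4$ is optimal in the following sense. For $\mu=\lceil n^\beta\rceil$ with constant $0<\beta<3/4$, a run of polynomial length succeeds with probability at most $2^{-n^{\Omega(1)}}$. For $n^{3/4}\le\mu\le n$, a run of $O(n^3)$ generations succeeds with at least inverse polynomial probability. The proofs relate the density estimator to the peeling of convex lattice polygons.

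## 1 Introduction

A population of limited size can represent only some of the trade-offs of a multi-objective problem. Evolutionary algorithms therefore use diversity mechanisms to decide which non-dominated individuals to keep. SPEA2 [10] uses a density estimator, which discards an individual whose sorted list of distances to the others is lexicographically smallest.

Horoba and Neumann [7] studied this rule in the algorithm RADEMO. Their Theorem 7 concerns a function $\mathrm{TF}'_\delta$ that has an additive $\delta$-approximation consisting of one search point. It states that for $2\le\mu=O(n^{1/3-c})$, RADEMO needs $2^{\Omega(n^c)}$ generations to find a $\delta$-approximation, with probability $1-2^{-\Omega(n^c)}$.

Later analyses of SPEA2 address other settings. The guarantees in [5, 8] assume a population that can hold the whole Pareto front. In [1], a steady-state SPEA2 with one-bit mutation and $\mu\le n/3$ is shown to spread optimally on OneMinMax in expected time $O(\mu^2n\log\mu\log n)$. The exponential lower bound in [4] is for constant population sizes and stems from the treatment of dominated individuals. We know of no earlier improvement of the theorem in [7].

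Our aim is to determine how large this failure is and how far it extends. Let $T$ be the runtime of RADEMO on $\mathrm{TF}'_\delta$, and let $\alpha=n/(4(\mu-1))$. We prove the following.

- If $\mu\ge2$ and $\mu^{4/3}\ln\mu$ is at most a small constant times $n$, then $T\ge n^{\alpha/2-2}$ with high probability (Theorem 1).
- For all $2\le\mu\le n$, we have $E[T]\le n^{\alpha/2+O(1)}$ (Theorem 2).
- For $n^{3/4}\le\mu\le n$, we have $T=O(\mu n^2)$ with probability at least $n^{-O(1)}$ (Theorem 3).

The trap itself was identified in [7]. The new ingredient is that the density estimator successively removes the vertices of a convex lattice polygon associated with the population. Har-Peled and Lidický [6] proved that a $\mu\times\mu$ grid has $\Theta(\mu^{4/3})$ convex layers, and we adapt their counting argument. The exponent $3/4$ comes from comparing $\mu^{4/3}$ with $n$.

Section 2 defines the algorithm and the function. Section 3 analyzes the spread over a linear front, and Section 4 proves the three theorems. We close with an overview and open questions.

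## 2 Definitions and Algorithms

We maximize $f=(f_1,f_2)$ on $\{0,1\}^n$. A point $x$ *dominates* $y$ if $f(x)\ge f(y)$ componentwise and $f(x)\ne f(y)$. Populations are multisets. A multiset in which no point dominates another is an *antichain*. The distance $d(x,y)$ is the maximum norm of $f(x)-f(y)$.

**Algorithm 1 (RADEMO [7]).** Let $P$ consist of $\mu\ge2$ independent uniform search points, and repeat the following step (generation).

1. Pick a uniform parent from $P$ and flip each bit independently with probability $1/n$. Call the result $y$, and let $Q=P\cup\{y\}$.
2. Consider the members of $Q$ that are dominated by the largest number of members. Among them, pick $z$ with the lexicographically smallest sorted list of distances to the other members of $Q$, breaking ties uniformly.
3. Set $P\leftarrow Q\setminus\{z\}$.

Let $n=4N$ be sufficiently large. The *path* $SP$ consists of the points $1^i0^{n-i}$, and $i$ is the *index* of such a point. We write $L_a$ ($0\le a\le N$) for the *left point* with index $N-a$, and $R_b$ ($0\le b\le3N$) for the point with index $N+b$. Thus $L_0=R_0$. After multiplication by $n/\delta$, which does not affect the algorithm, $\mathrm{TF}'_\delta$ becomes

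$$f(L_a)=(3N-2a,\,a),\qquad f(R_b)=(3N-b,\,2b),\qquad f(x)=(|x|_0/4,\,0)\ \text{ for }x\notin SP,$$

where $|x|_0$ and $|x|_1$ count the zeros and ones of $x$.

In this scale, $P$ is a *$\delta$-approximation* if every objective vector is componentwise at most $f(x)+(n,n)$ for some $x\in P$. This holds exactly when $P$ contains some $R_b$ with $b\ge N$. Let $T$ be the first generation in which this happens.

The following facts are immediate.

- $R_b$ dominates $L_a$ exactly when $a\ge1$ and $a/2\le b\le2a$. There is no other dominance on the path.
- $d(L_a,L_{a'})=2|a-a'|$, $d(R_b,R_{b'})=2|b-b'|$, and $d(L_a,R_b)=2a-b$ for $a>2b$. The distance of any two path points is at most twice the difference of their indices.
- Path points with index at most $n/2$ dominate all points off the path. Once $P\subseteq SP$, offspring off the path are therefore discarded until time $T$.

Put
$$\alpha=\frac{N}{\mu-1},\qquad q=\frac{(1-1/n)^{n-1}}{\mu n}=\Theta\Big(\frac1{\mu n}\Big).$$

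A *jump of length* $k\ge1$ is a mutation between path points whose indices differ by $k$. A given jump of a given individual has probability $q(n-1)^{1-k}$. Hence a step makes a jump of length at least $k$ with probability at most $3n^{-k}$. Jumps of length 1 are *unit moves*, and all other jumps are *long*.

Variants of the next lemma appear in [1, Lemma 5] and [4, Lemma 7].

**Lemma 1.** *If $Q$ is an antichain, then the minimal distance in the population does not decrease, and both extreme objective vectors of $Q$ survive.*

*Proof.* Let $D$ be the minimal distance in $P$. For the first claim we may assume that $y$ survives and is closer than $D$ to some point. Then $z$ is a nearest neighbor of $y$, so their lists have the same first entry. The second entry for $z$ is at least $D$, and hence so is the second entry for $y$.

Now consider an extreme point without a duplicate. Its neighbor in the order by $f_1$ is strictly closer to every third point. The neighbor thus has a smaller list, and the extreme point survives. ∎

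## 3 Spreading over a Linear Front

As in [7], we view a population of left points as tiles $p_1\le\dots\le p_\mu$ in $\{0,\dots,N\}$, placed at their indices. In a step of the *tile process*, tile $j$ proposes each of the positions $p_j\pm k$, $1\le k\le n$, with probability $q(n-1)^{1-k}$. With the remaining probability nothing happens. Proposals outside $\{0,\dots,N\}$ are discarded, and the others undergo the selection of Algorithm 1. RADEMO follows this process until some $R_b$ with $b\ge1$ survives.

The *gaps* are the numbers $p_{j+1}-p_j$, and $m$ is the smallest gap. By Lemma 1, $m$ and $p_\mu$ never decrease and $p_1$ never increases.

### 3.1 Single Steps

**Lemma 2.**

*(a) If the tiles of $Q$ are distinct, then the removed tile is an inner tile, and its sorted pair of adjacent gaps is lexicographically minimal among the inner tiles of $Q$.*

*(b) Let $m\ge2$, and consider a unit move of tile $j$ between the positions $u$ and $u+1$ of $\{0,\dots,N\}$, in either direction. Set $p_i=-\infty$ for $i<1$ and $p_i=+\infty$ for $i>\mu$. For all $k\ge1$ such that $p_{j+k}$ or $p_{j-k}$ is finite, let*
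$$D_k=p_{j+k}+p_{j-k}-2u-1 .$$
*Tile $j$ ends at $u+1$ if the first nonzero $D_k$ is positive, and at $u$ if it is negative. No other tile changes.*

*Proof.* (a) The removed tile $z$ is inner by Lemma 1. Let $a\le b$ be its gaps, so that $a$ is the minimal gap of $Q$. If its second distance were below $b$, its two nearest neighbors would lie on the same side, and the nearer one would have a smaller list. So the list of $z$ starts with $(a,b)$. The list of any inner tile with gaps $a'\le b'$ starts with a pair that is at most $(a',b')$.

(b) Let $A_k=u-p_{j-k}$ and $B_k=p_{j+k}-u-1$, so that $D_k=B_k-A_k$. If the offspring is adjacent to two tiles, it is removed, in agreement with the sign of $D_1$.

Otherwise $\{u,u+1\}$ is the unique closest pair. The remaining distances of $u$ are the numbers $A_k$ and $B_k+1$, and those of $u+1$ are $A_k+1$ and $B_k$. Indices with $A_k=B_k$ contribute equally to both lists. If the first other index has $A_k<B_k$, then $u$ has the entry $A_k$, while all uncancelled entries of $u+1$ are larger. So $u$ is removed. The other case is symmetric. ∎

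The next lemma bounds the speed of the leading tile and the time for gaps of length 1 to disappear.

**Lemma 3.** *Start the tile process with distinct tiles.*

*(a) The probability that some proposal within $t$ steps exceeds the initial value of $p_\mu$ by at least $r$ is at most $e^{2qt}2^{-r}$.*

*(b) If $t\ge6\mu/q$, then $m\ge2$ or $p_\mu=N$ holds after $t$ steps with probability $1-2^{-\Omega(qt)}$.*

*Proof.* (a) Let $X$ be the maximum of the initial $p_\mu$ and all proposals so far. The tiles are distinct, so $X+k$ is proposed with probability at most $q(n-1)^{1-k}\frac{n-1}{n-2}$. Thus $E[2^X]$ grows by a factor of at most $1+2q$ per step. Apply Markov's inequality.

(b) Let $\psi(1)=3$, $\psi(2)=1$, and $\psi(a)=0$ for $3\le a\le\infty$. Let $\Phi\le3\mu$ be the sum of $\psi$ over all gaps, and suppose that $m=1$. A proposal at an occupied position changes nothing. A proposal at a free position has gaps $a\le b$, where $b=\infty$ for a new outermost tile. The removed tile has gaps $1$ and $b'$. So $\Phi$ changes by
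$$\psi(a)+\psi(b)-\psi(a+b)-3-\psi(b')+\psi(b'+1).$$

This is negative for $a\ge2$. For $a=1$ it equals $[\psi(b)-\psi(b+1)]-[\psi(b')-\psi(b'+1)]$. This is at most 0, because $\psi$ is convex and $b'\le b$ by Lemma 2(a).

If a gap of length 1 is adjacent to a gap of length at least 3, then a unit move of their common tile into the larger gap gives $b'=1$ and $b\ge2$. Otherwise, if $p_\mu<N$, the proposal $p_\mu+1$ gives $b'\le2$ and $b=\infty$. So $\Phi$ decreases with probability at least $q$, and a Chernoff bound finishes the proof. ∎

### 3.2 Peeling the Convex Hull

For $1\le\ell<\mu$, let
$$w(\ell)=\min_i\,(p_{i+\ell}-p_i).$$
The *hull* $h$ is the largest convex function on $[0,\mu-1]$ with $h(0)=-1$ and $h(\ell)\le w(\ell)$ for all $1\le\ell<\mu$. Its *corners* are $\mu-1$ and the points at which its slope changes. At every corner, $h=w$. Bounding all differences by a single function resembles the modulus of continuity method for parabolic equations [2].

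A *round* consists of $\lceil\ln(8\mu)/q\rceil$ steps. It is *complete* if each of the $2\mu$ unit moves is proposed in it, which happens with probability at least $3/4$. The key observation is that a complete round cuts off the corners of the hull.

**Lemma 4.** *Let $m\ge2$, and let $h$ be the hull at the start of a period in which only unit moves change the tiles. Then $w\ge h$ throughout the period. If the period contains a complete round, then at its end $w(\ell)>h(\ell)$ for every corner $\ell$ with $h(\ell)<N$.*

*Proof.* Suppose that $w\ge h$ currently holds, and fix $i$ and $j=i+\ell$. Consider a unit move of tile $j$ between $u$ and $u+1$, where
$$u-p_i<h(\ell),\qquad\text{or}\qquad u-p_i=h(\ell)\text{ and $\ell$ is a corner.}$$
We claim that the tile ends at $u+1$.

Let $1\le k\le\ell$. If $j+k>\mu$, then $D_k=+\infty$. Otherwise, using $p_{j-\ell}-p_i=0=h(0)+1$,
$$
\begin{aligned}
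D_k+1&=(p_{j+k}-p_i)+(p_{j-k}-p_i)-2(u-p_i)\\
&\ge h(\ell+k)+h(\ell-k)-2(u-p_i)+\mathbf 1_{k=\ell}\;>\;\mathbf 1_{k=\ell}.
\end{aligned}
$$
The last inequality holds by convexity, which is strict at a corner. By integrality, $D_k\ge0$ for $k<\ell$ and $D_\ell>0$. Lemma 2(b) proves the claim. By reflection, the corresponding statement holds for tile $i$.

Hence $p_j-p_i$ never drops below $h(\ell)$, and at a corner it never drops to $h(\ell)$. If it equals $h(\ell)<N$ at a corner, then $p_j<N$ or $p_i>0$. The outward move of that tile is accepted as soon as it is proposed. ∎

We now bound the number of rounds needed to reach a given minimal gap. The proof follows the idea of [6]: for each rational slope, either the supporting line advances or a separate lattice point is removed. In addition, we have to account for long jumps, which can undo some of the peeling.

**Lemma 5.** *There are constants $c_0,C>0$ with the following property. Let $\mu^{4/3}\ln\mu\le c_0n$, let $g$ be an integer with $2\le g\le\alpha-1$, and start with $m\ge2$. After $\tau\ge C(g\mu+g^{2/3}\mu^{4/3})$ rounds, we have $m\ge g$ with probability $1-2^{-\Omega(\tau/\mu^{1/3})}$.*

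*Proof.* Call a round *good* if it is complete and contains no long jump.

*One stage.* Fix integers $\gamma\ge2$ and $1\le S\le\gamma$ with $\gamma+2S\le\alpha$. Consider the stage of the process in which $\gamma\le m<\gamma+S$. For $\sigma\in I=[\gamma,\gamma+2S]$, put
$$\Delta(\sigma)=\max_{0\le\ell\le\mu-1}(\sigma\ell-1-h(\ell))=\max\Big\{0,\ \max_{1\le\ell<\mu}(\sigma\ell-1-w(\ell))\Big\}.$$
Then $\Delta(\gamma)=0$ and $\Delta(\sigma)\le2S\mu$. Let $A$ be the set of lattice points $(\ell,z)$ with $1\le\ell<\mu$ and
$$\max_{\sigma\in I}(\sigma\ell-1-\Delta(\sigma))\le z\le(\gamma+2S)\ell .$$

Let $M=\lceil(\mu/S)^{1/3}\rceil$. Let $V$ be the set of rationals in $(\gamma+S,\gamma+2S]$ whose reduced denominator $\operatorname{den}(\sigma)$ is at most $M$. Then $|V|=S\sum_{i\le M}\varphi(i)=\Theta(SM^2)$, where $\varphi$ is Euler's function. We use the nonnegative integer potential
$$\Psi=|A|+\sum_{\sigma\in V}\operatorname{den}(\sigma)\,\Delta(\sigma).$$
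Since $|A|=O(S\mu^2)$ and $\mu\le SM^3$, we have $\Psi=O(S^2\mu M^3)$. By Lemma 4, a unit move increases no $\Delta(\sigma)$, so it does not enlarge $A$ or increase $\Psi$.

*A good round that starts in the stage decreases $\Psi$ by at least $|V|$.* For $\sigma\in(\gamma+S,\gamma+2S]$ we have $\Delta(\sigma)\ge\sigma-1-m>0$. So every maximizer $\ell$ of $\sigma\ell-1-h(\ell)$ satisfies $\ell\ge1$ and $h(\ell)<\sigma\ell\le N$.

If the maximizer is unique, it is a corner, and $\Delta(\sigma)$ strictly decreases by Lemma 4. For $\sigma\in V$, the integer $\operatorname{den}(\sigma)\Delta(\sigma)$ then drops by at least 1.

Otherwise $h$ has an edge of slope $\sigma$. Its left endpoint belongs to $A$ and is the unique maximizer for a slightly smaller slope $\sigma'$. Since $\Delta(\sigma')$ strictly decreases, this point leaves $A$. Different slopes give different left endpoints, which proves the claim.

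*A long jump of length $k$ increases $\Psi$ by $O(kSM^3)$.* If $k<\gamma$, the offspring is removed or replaces a nearest tile at distance at most $k$. Each $w(\ell)$ then drops by at most $k$.

If $k\ge\gamma$, note that any $\ell+1$ new tiles include $\ell$ old ones. So the new $w(\ell)$ is at least the old $w(\ell-1)$, where $w(0)=0$. Thus $\Delta(\sigma)$ grows by at most $\sigma\le3\gamma\le3k$. In both cases $\Psi$ grows by at most $3k(\mu+M|V|)=O(kSM^3)$.

Let $J'$ be the total length of the long jumps made during the stage. Dividing by $|V|$, we see that the number of good rounds starting in the stage is
$$O(S\mu M+MJ')=O(S\mu+S^{2/3}\mu^{4/3}+\mu^{1/3}J').$$

*All stages.* Start with $\gamma=2$. While $\gamma<g$, choose $S=\min\{\gamma,\lfloor(\alpha-\gamma)/2\rfloor\}\ge1$ and continue with $\gamma+S$. The values of $S$ are at most $g$. They double until the second term of the minimum takes over. From then on $S=\Theta(\alpha-\gamma)$, and $\alpha-\gamma$ loses at least a quarter of its value per stage. Summing geometric series, the number of good rounds that start with $m<g$ is
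$$O(g\mu+g^{2/3}\mu^{4/3}+\mu^{1/3}J),\tag{1}$$
where $J$ is the total length of all long jumps.

A round contains a long jump with probability $O(\mu\ln\mu/n)$. For small $c_0$, at least $\tau/4$ rounds are therefore good with probability $1-2^{-\Omega(\tau)}$. Moreover,
$$E[2^J]\le(1+O(n^{-2}))^{O(\tau\mu n\ln\mu)}\le\exp(O(c_0\tau/\mu^{1/3})).$$
Fix a small constant $\varepsilon>0$, and then choose $c_0$ small enough. By Markov's inequality, $J\le\varepsilon\tau/\mu^{1/3}$ with probability $1-2^{-\Omega(\tau/\mu^{1/3})}$. For large $C$, the bound (1) is then less than $\tau/4$, so $m\ge g$ has been reached. ∎

## 4 The Density Estimator on Two Fronts

### 4.1 The Lower Bound

We first show that the population enters the path near $0^n$. The proof combines the symmetry argument of [7] with standard takeover and lineage estimates (compare [9]).

**Lemma 6.** *Let $2\le\mu\le n/200$ and $n^{1/3}\le r\le n/200$. With probability $1-2^{-\Omega(r)}$, RADEMO reaches a population of $\mu$ distinct path points with indices at most $\mu+r$ within $O(\mu n^2)$ steps and before time $T$.*

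*Proof.* Let $s=\lfloor r/38\rfloor$. We may ignore events of probability $n^{O(1)}2^{-\Omega(s)}$. We use two facts about a period of $4\mu s$ steps.

(i) Suppose that a class of search points is present and is preferred by selection to all other points. With $j<\mu$ members, it gains one by copying with probability at least $j/(4\mu)$. By the coupon collector bound, it takes over the population within the period, except with probability $\mu e^{-s}$.

(ii) Sum $2^{|x|_1}$ over the individuals present at the start and all offspring created since. The expectation of this sum grows by a factor of at most $1+e/\mu$ per step, and so by at most $2^{16s}$ in total. The same holds for $2^{-|x|_1}$. Except with probability $2\mu2^{-s}$, the number of ones of every offspring is thus within less than $17s$ of the initial range.

Until a path point is created, the run agrees with a run on $x\mapsto(|x|_0/4,0)$. That run always removes an individual with the most ones. Up to negligible events, it starts with between $n/4$ and $3n/4$ ones per individual, creates $0^n$ within $2n/q$ steps, and never flips $s$ or more bits at once in that time.

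That run is also invariant under permutations of the bit positions. Hence a created point with $i$ ones, $s\le i\le n-s$, lies on the path with probability $1/\binom ni\le2^{-s}$. By a union bound, the first path point has index below $s$.

The first individual with at most $20s$ ones has more than $19s$ ones. By (ii), no path point appears in the next $4\mu s$ steps. By (i), all individuals then have at most $20s$ ones, and this persists until a path point appears. Applying (i) and (ii) once more, we obtain a population of path points with indices at most $37s$.

While duplicates exist, only duplicates are removed. Each increase of the largest index thus adds a new value, so there are at most $\mu$ such increases. An increase has probability at least $q$ per step, so $O(n/q)$ steps suffice to eliminate all duplicates. Given that an increase occurs, it has size $1+j$ with probability at most $(n-1)^{-j}$. The sum $X$ of these excesses $j$ therefore satisfies $E[2^X]\le(1+O(1/n))^\mu=O(1)$, and we may assume $X\le s$. The final indices are at most $\mu+38s$. ∎

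The idea of the main proof is as follows. The leading individual needs $\Theta(n/q)$ steps to reach $R_0$. By Lemma 5, the gaps grow enough in this time to block short jumps onto the Pareto front. They then grow to almost $\alpha$, after which an escape requires a jump of length about $\alpha/2$.

**Theorem 1.** *There is a constant $c_1>0$ with the following property. Let $\mu\ge2$ satisfy $\mu^{4/3}\ln\mu\le c_1n$, and put*
$$\alpha=\frac{n}{4(\mu-1)},\qquad\rho=\min\Big\{\frac{n}{\mu\ln\mu},\ \frac{(n/\ln\mu)^{3/2}}{\mu^2}\Big\}.$$
*Then the time $T$ that RADEMO needs to obtain a $\delta$-approximation of $\mathrm{TF}'_\delta$ satisfies, for all $t\ge0$,*
$$\Pr[T\le t]\le2t\,n^{1-\alpha/2}+2^{-\Omega(\rho)}/n .$$
*In particular, $E[T]=\Omega(n^{\alpha/2-1})$.*

*Proof.* We divide a typical run into three phases.

*Phase 1: the gaps grow.* Lemma 6 with $r=\lfloor n/200\rfloor$ gives distinct tiles with $p_\mu\le N/25$. Consider the next $\lfloor N/(50q)\rfloor$ steps. By Lemma 3, no proposal exceeds $N/2$ in this time, and $m\ge2$ holds after the first half. These statements fail with probability $2^{-\Omega(n)}$.

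The second half contains $\Theta(n/\ln\mu)$ rounds. Let $g=\lfloor c_2\rho\rfloor$ for a small absolute constant $c_2>0$. Then $g\le\alpha-1$, and since $\rho\ge1/c_1$, we can choose $c_1\le c_0$ so that $g\ge100$. By Lemma 5, $m\ge g$ holds at the end of the phase, except with probability $2^{-\Omega(n/(\mu^{1/3}\ln\mu))}$.

Let $k=\lfloor g/10\rfloor$. Except with probability $3n^{3-k}$, no jump in the next $n^4$ steps is longer than $k$. We assume this during Phases 2 and 3.

*Phase 2: the leader reaches $R_0$.* The *leader* is the individual with the largest value of $f_1$. We maintain the following invariant.

- $P$ is an antichain with pairwise distances at least $2g$.
- All non-leaders are left points.
- The leader is a left point or some $R_b$ with $b\le k$.

The distance from a non-leader $L_a$ to the leader equals their difference in $f_1$, which is at most $2a$. Hence $a\ge g\ge10k$.

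An offspring of a non-leader that lies on the path is some $L_a$ with $a\ge9k$. It is incomparable with the leader and has a smaller value of $f_1$. So Lemma 1 preserves the invariant.

Now let $y\in SP$ be an offspring of the leader $x$. Then $d(x,y)\le2k$, and $y$ is a left point or some $R_b$ with $b\le2k$. So $y$ is incomparable with each non-leader, and their distance is again their difference in $f_1$. If one of $x$ and $y$ dominates the other, the dominated one is removed. Otherwise they form the unique closest pair. Unless they coincide, the one with smaller $f_1$ is closer to all other individuals and is removed.

In every case the new leader has the larger of the two values of $f_1$. Its distances to the others do not decrease. If it is some $R_b$, then $b\le k$: either $x$ was a left point, or $x=R_{b'}$ and $b\le b'$. So the invariant holds.

The leader's value of $f_1$ increases with probability at least $q$ per step, and at most $2N$ increases are needed. Thus $R_0$ is reached within $n/q$ steps with probability $1-2^{-\Omega(n)}$.

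*Phase 3: the population is trapped.* Now $P$ consists of left points and contains $R_0$. In such a population,
$$\text{an offspring $R_b$ with $1\le b<m/2$ is removed.}\tag{2}$$
Indeed, it dominates no individual and forms the unique closest pair with $R_0$. It is also closer than $R_0$ to every other individual $L_a$, since $2a-b<2a$.

As $k<g/2$, RADEMO follows the tile process. By Lemma 5, after $n^2$ further rounds we have $m\ge\lfloor\alpha\rfloor-1$ with probability $1-2^{-\Omega(n)}$. Phases 2 and 3 together take fewer than $n^4$ steps.

From now on $m>\alpha-2$. By (2), leaving the tile process requires an offspring $R_b$ with $b>\alpha/2-1$. This has probability at most $2n^{1-\alpha/2}$ per step. The earlier failure probabilities sum to at most $2^{-\Omega(\rho)}/n$. For the bound on $E[T]$, take $t=n^{\alpha/2-1}/8$. ∎

In the range $\mu=O(n^{1/3-c})$ of [7], the choice $t=n^{\alpha/4}$ gives a runtime of $2^{\Omega(n^{2/3+c}\log n)}$ with probability $1-2^{-\Omega(n^{2/3+c}/\log n)}$. Both exponents were previously $\Omega(n^c)$.

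### 4.2 A Matching Upper Bound

We next show that a second Pareto-optimal individual, slightly away from $R_0$, is enough to leave the trap.

**Lemma 7.** *Let $2\le\mu\le n$, and consider a time before $T$ at which $R_0\in P\subseteq SP$.*

*(a) Suppose that $b\ge1$ is maximal with $R_b\in Q$. The next population contains $R_b$, unless $Q$ is an antichain with all pairwise distances at least $2b$.*

*(b) If $P$ contains some $R_b$ with $b\ge4$, then a $\delta$-approximation is obtained within $n/q$ steps with probability $1-o(1)$.*

*Proof.* (a) Suppose that $R_b$ is lost. It is not dominated, so $Q$ is an antichain in which $R_b$ has no duplicate. The points $L_a$ with $a>2b$ have distance more than $3b$ from $R_b$. Call the remaining points of $Q\setminus\{R_b\}$ *near*. Their objective vectors lie in the rectangle spanned by $f(R_0)$ and $f(R_b)$, so they have distance at most $2b$ from $R_b$.

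If there were at least two near points, let $x$ and $x'$ be the nearest and second nearest to $R_b$. Then $d(x,x')<d(R_b,x')$, and $x$ would have a smaller list than $R_b$. So $R_0$ is the only near point. Since the removed point belongs to a closest pair, the minimal distance in $Q$ is $2b$.

(b) The point $R_0$ is never lost, by Lemma 1. With probability $1-O(1/n)$, no jump of length at least 4 occurs within $n/q$ steps. Every offspring on the path then has distance at most 6 from its parent. By (a), the largest $b$ with $R_b\in P$ never decreases, and it increases with probability at least $q$ per step. Apply a Chernoff bound. ∎

To match Theorem 1, we need the gap next to $R_0$ to shrink to about $\alpha$. This also follows from peeling.

**Theorem 2.** *For $2\le\mu\le n$, the expected time that RADEMO needs to obtain a $\delta$-approximation of $\mathrm{TF}'_\delta$ is at most $n^{\alpha/2+O(1)}$. Under the assumptions of Theorem 1, it is therefore $n^{n/(8(\mu-1))\pm O(1)}$.*

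*Proof.* We show that from any population, $O(n^8)$ steps lead to success with probability $\Omega(q\,n^{-\max\{19,\alpha/2\}})$. Repeating such trials proves the theorem.

By Lemma 1 and the preference for non-dominated points, the largest value of $f_1$ never decreases. While it is below $3N$, some one-bit flip increases it: move towards $R_0$ on the path, or flip the leftmost 1-bit of a point off the path. There are $O(n)$ values of $f_1$. Together with the takeover by path points, $O(\mu n^2)$ expected steps thus lead to success or to $R_0\in P\subseteq SP$. By Lemma 7(b), it remains to obtain some $R_b$ with $b\ge4$. Assume that $P$ has none.

If $P$ contains two points at distance below 40, then an offspring $R_{20}$ survives by Lemma 7(a). It is created from $R_0$ with probability at least $qn^{-19}$.

Otherwise $P$ consists of left points with $m\ge20$. Consider the next $n^8$ steps. With probability $1-o(1)$ they contain no jump of length at least 10, so we analyze the process with such jumps ignored. By (2), all offspring $R_b$ with $b\ge1$ are removed. After at most $N/q$ expected steps we have $p_1=0$, and both outer tiles stay fixed.

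In every jump, parent and offspring now form the unique closest pair. Comparing second distances shows that a jump of length $k$ is accepted only if the gap ahead of the parent exceeds the gap behind it by at least $k$. Hence the sum of the squared gaps, which is at most $N^2$, never increases.

A long jump can be accepted only when two adjacent gaps differ by at least 2. In such a state, a unit move strictly decreases the sum with probability at least $q$. The expected number of steps in such states is thus at most $N^2/q$. So the expected number of accepted long jumps is at most $3n^{-2}N^2/q=O(n^2)$.

With probability $1-o(1)$, there are therefore at most $n^{5/2}$ accepted long jumps and at least $n^5$ complete rounds. Some period without accepted long jumps then contains more than $n^2$ complete rounds.

As long as $h(\ell)<\alpha\ell-1$ for some $\ell$, the same holds at some corner. By Lemma 4, each complete round of the period then shrinks the set of lattice points $(\ell,z)$ with $1\le\ell<\mu$ and $h(\ell)\le z\le N$. This set has at most $n^2$ elements and never grows during the period. So at some time $h(\ell)\ge\alpha\ell-1$ for all $\ell$.

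At the first such time, the last gap is
$$a=N-p_{\mu-1}\le N-(\alpha(\mu-2)-1)=\alpha+1 .$$
The next step of RADEMO creates $R_b$ with $b=\lceil a/2\rceil\ge10$ with probability at least $qn^{-\alpha/2}$. This point dominates $L_a$ and so survives. ∎

### 4.3 Larger Populations

Finally, we show that the population cannot spread faster than peeling allows. For $\mu\ge n^{3/4}$, with constant probability a gap of bounded length remains when $R_0$ is reached, and a short jump escapes.

**Theorem 3.** *For $2\le\mu\le n$, RADEMO obtains a $\delta$-approximation of $\mathrm{TF}'_\delta$ within $O(\mu n^2)$ generations with probability at least*
$$n^{-O(1+\min\{n/\mu,\ n^{3/2}/\mu^2\})}.$$
*In particular, this probability is at least $n^{-O(1)}$ for $n^{3/4}\le\mu\le n$.*

*Proof.* As in the previous proof, $O(\mu n^2)$ steps lead to success or to $R_0\in P\subseteq SP$ with constant probability. Let $b=\lfloor\alpha\rfloor+4$. Unless Lemma 7(b) already applies, $P$ contains two points at distance below $2b$, so an offspring $R_b$ survives. This gives a success probability of $n^{-O(1+n/\mu)}$, which settles the cases $\mu\le\sqrt n$ and $\mu\ge n/200$.

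Let $\sqrt n<\mu<n/200$. Apply Lemma 6 with $r=\lceil n^{1/3}\rceil$, and then Lemma 3 with $t=\lceil6\mu/q\rceil$ and $r=30\mu$. With probability $1-o(1)$ we reach $m\ge2$ and $p_\mu\le32\mu<N$.

Run the tile process for $\lceil1.1N/q\rceil$ further steps. Each of the following holds with probability $1-o(1)$.

- Some position at least $N$ is proposed, and the first such proposal equals $N$. Up to and including this step, RADEMO follows the tile process.
- At most $0.6\mu$ long jumps occur. Indeed, a step makes one with probability at most $2\mu q/(n-2)$, so their expected number is at most $(0.55+o(1))\mu$.

Let $Y$ count the long jumps so far. We maintain a set $K$ of lattice points, initially $\{(j,z):1\le j\le\mu,\ z>32\mu\}$, such that
$$p_{j-Y}<z\quad\text{for all }(j,z)\in K.\tag{3}$$
A long jump preserves (3), since the new $p_{i-1}$ is at most the old $p_i$. If a unit move takes tile $j-Y$ up to a position $z$ with $(j,z)\in K$, we delete $(j,z)$ from $K$.

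*Only vertices of the convex hull of $K$ are deleted.* By induction, $K$ is closed upwards and contains all lattice points of its convex hull. Suppose that tile $j-Y$ is at $z-1$ and that $(j,z)\in K$ is not a vertex. Then $(j,z)$ lies on or above a segment joining a point of $K$ on its left to one on its right.

Reflect the horizontally nearer endpoint through $(j,z)$. The image lies on or above the segment from $(j,z)$ to the other endpoint, so it belongs to $K$. Thus $(j,z)$ is the midpoint of two points of $K$ in columns $j\pm k$, for some $k\ge1$.

By (3), the points $(j\pm i,\,p_{j\pm i-Y})$ with $1\le i\le k$ lie strictly below the segment joining these two points. By integrality, $p_{j+i-Y}+p_{j-i-Y}$ is at most $2z-1$ for $i<k$ and at most $2z-2$ for $i=k$. In Lemma 2(b) with $u=z-1$, this means $D_i\le0$ for $i<k$ and $D_k<0$. The move is rejected, which proves the claim.

*Few points are deleted.* Let $H=\lceil C_1(\mu+n^{3/2}/\mu)\rceil$ for a large constant $C_1$. The convex hull of $K$ has $O((\mu H)^{1/3})$ vertices of height at most $H$. This bound is classical [3], and we recall the argument. The edges between these vertices are distinct integer vectors, of total width at most $\mu$ and total absolute height at most $2H$. Let $\theta=(\mu H)^{-1/3}$. At most $3/\theta$ edges have width above $\theta\mu$ or absolute height above $\theta H$, and there are at most $\theta\mu(2\theta H+1)\le3/\theta$ others.

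Each vertex is deleted with probability at most $q$ per step. The expected number of deletions at height at most $H$ is therefore
$$O(n(\mu H)^{1/3})=O(C_1^{-2/3}\mu H).$$
For large $C_1$, there are fewer than $\mu H/20$ such deletions with probability at least $3/4$. The columns $j>0.9\mu$ initially contain at least $\mu H/20$ points of height at most $H$, so one of these points remains. By (3), at least $0.3\mu$ tiles then stay below $H$.

With constant probability, RADEMO thus reaches $R_0$ while $m=O(H/\mu)=O(1+n^{3/2}/\mu^2)$. The next step creates $R_{m+4}$ with probability at least $qn^{-m-3}$, and Lemma 7 completes the proof. ∎

## 5 Discussion and Conclusions

Table 1 collects the consequences of Theorems 1–3 for $\mu=\lceil n^\beta\rceil$ with constant $\beta$. The earlier bound [7] was superpolynomial for $\beta<1/3$, where it gave a runtime of $2^{\Omega(n^{1/3-\beta})}$.

| Range | Expected runtime | Success probability within $n^4$ generations |
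|---|---|---|
| $0<\beta\le1/2$ | $n^{\alpha/2\pm O(1)}$ | $\exp(-n^{1-\beta\pm o(1)})$ |
| $1/2<\beta<3/4$ | $n^{\alpha/2\pm O(1)}$ | $\exp(-n^{3/2-2\beta\pm o(1)})$ |
| $3/4\le\beta\le1$ | at most $n^{\alpha/2+O(1)}$ | at least $n^{-O(1)}$ |

Table 1: RADEMO on $\mathrm{TF}'_\delta$, where $\alpha=n/(4(\mu-1))$.

The final spacing $\alpha$ determines how long the population stays in the trap. The speed of peeling determines whether the trap closes in time. For $0<\beta\le1$, independent restarts after a fixed number of generations therefore give polynomial expected time exactly when $\beta\ge3/4$. For $\mu\le n$ with $\mu=\Omega(n)$, Theorem 2 gives polynomial expected time without restarts.

Two questions remain open for $n^{3/4}\le\mu=o(n)$. We have not shown that the expected runtime of a single run is superpolynomial there. We also have not determined whether the probability of success in polynomial time tends to 1.
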